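# HOW SLOWLY CAN THE INNER STEPSIZE OF TUNING-FREE FIRST-ORDER MAML VANISH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tuning-free first-order MAML (TFFOMAML) converges at rate $T^{-1/4}$ by shrinking its inner stepsize $\alpha$ like $T^{-1/4}$. At that scale, the whole effect of adaptation is no larger than the error bound. We ask how large $\alpha$ can be if the method is still to drive its mean update to zero at rate $T^{-1/4}$, and we answer the question for convex tasks. For support size $D$, gradient bound $G$, smoothness $l$, Hessian Lipschitz constant $\rho$ and gradient noise $\tilde\sigma_G$, the attainable norm of the mean update is, up to absolute constants,
$$\tau=\rho\alpha^2\left(\alpha^2l^2G^2+\tilde\sigma_G^2/D\right).$$
TFFOMAML reaches $20\tau+\mathcal O(T^{-1/4})$ without knowing any problem parameter. With exact support gradients this floor has order $\alpha^4$, although the update can be at distance of order $\alpha^2$ from every gradient field. Conversely, going below a constant multiple of $\tau$ takes exponentially many queries in the dimension, even with two tasks and exact derivatives of all orders. The largest admissible schedule is therefore $\alpha\asymp\min\{T^{-1/16},\sqrt D\,T^{-1/8}\}$.

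## 1 INTRODUCTION

### 1.1 BACKGROUND

Model-Agnostic Meta-Learning (MAML) trains an initialization that performs well after a gradient step of size $\alpha$ on a new task (Finn et al., 2017). Its first-order variant, FOMAML, moves the initialization along the gradient at the adapted point. This saves a Hessian computation, but the standard bound on the MAML gradient then has an error floor of order $\alpha$ (Fallah et al., 2020).

The paper *Problem-Parameter-Agnostic MAML*, cited below as [PPA], combines FOMAML with normalized momentum and sets $\alpha=D^{1/4}T^{-1/4}$. The resulting method, TFFOMAML, needs no problem parameters and has error $\mathcal O(T^{-1/4})$. The floor disappears because $\alpha$ does. Both the MAML gradient and the mean FOMAML update are within $\mathcal O(\alpha)$ of the ordinary multi-task gradient. So for fixed $D$, training without any adaptation satisfies the same guarantee.

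This raises a question about the schedule. **How much adaptation can be kept while the method still settles at rate $T^{-1/4}$?** We measure settling by the *residual*, the norm of the mean FOMAML update. This update is what the momentum buffer estimates, and [PPA, Appendix C.1] plots the norm of that buffer as evidence of convergence.

The best earlier estimate that we know views FOMAML as an inexact gradient method for an average of Moreau envelopes (Mishchenko et al., 2023). With exact gradients it gives a residual of order $\alpha^2$, which permits $\alpha=T^{-1/8}$.

### 1.2 MAIN CONTRIBUTIONS

1. **A fourth-order floor without tuning.** For convex tasks, the outer update of [PPA] reaches residual $20\tau+\mathcal O(T^{-1/4})$ (Theorem 1). No strong convexity is needed. The floor is independent of the dimension and of the distance to a solution.

2. **A matching lower bound for all algorithms.** Reaching residual $c\tau$ in dimension $d$ takes $e^{\Omega(d)}$ queries, although a point of zero residual always exists (Theorem 2). The bounds match in $\alpha,D,l,\rho,G$ and $\tilde\sigma_G$.

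3. **The optimal schedule.** The parameter-free choice $\alpha=\min\{T^{-1/16},\sqrt D\,T^{-1/8}\}$ keeps the rate $T^{-1/4}$. No schedule that vanishes more slowly does so (Corollary 1).

## 2 PROBLEM SETUP

### 2.1 FIRST-ORDER MODEL-AGNOSTIC META-LEARNING

There are finitely many tasks, with losses $f_i(\theta)=\mathbb E_{z\sim\mathcal P_i}f_i(\theta;z)$ on $\mathbb R^d$. We write $\mathbb E_i$ for the uniform average over tasks and set $f=\mathbb E_if_i$. The MAML objective is $F(\theta)=\mathbb E_if_i(\theta-\alpha\nabla f_i(\theta))$.

Let $f_i(\theta;\mathcal D)$ be the average loss on a sample $\mathcal D$. A support set $\mathcal D^{spt}$ consists of $D$ independent draws from $\mathcal P_i$. The mean FOMAML update and its noiseless counterpart are
$$V(\theta)=\mathbb E_{i,\mathcal D^{spt}}\nabla f_i\big(\theta-\alpha\nabla f_i(\theta;\mathcal D^{spt})\big),\qquad V^0(\theta)=\mathbb E_i\nabla f_i\big(\theta-\alpha\nabla f_i(\theta)\big).$$
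The residual at $\theta$ is $\|V(\theta)\|$. Vectors carry the Euclidean norm, and matrices and tensors carry the operator norm.

### 2.2 BASIC ASSUMPTIONS

We use the smoothness and noise assumptions of [PPA]. We add convexity and strengthen boundedness below to a growth condition.

**Assumption 1** (Growth). *For the initial point $\theta_0$, there are $\Delta,\nu>0$ such that $f(\theta)\ge f(\theta_0)-\Delta+\nu\|\theta-\theta_0\|$ for all $\theta$.*

For convex $f$, such constants exist exactly when the set of minimizers is nonempty and bounded.

**Assumption 2** (Convexity and Smoothness). *Each $f_i$ is convex, $\|\nabla f_i\|\le G$, $\|\nabla^2f_i\|\le l$, and $\nabla^2f_i$ is $\rho$-Lipschitz. Moreover $l^2\le2\rho G$.*

The last condition loses no generality. Suppose $v^\top\nabla^2f_i(\theta)v=h$ for a unit vector $v$. Integrating the Hessian along $\theta+sv$ for $|s|\le h/\rho$ gives $h^2/\rho\le2G$.

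**Assumption 3** (Data Sampling). *The sample losses are $C^2$, their gradients are unbiased, and for all $i$ and $\theta$,*
$$\mathbb E_z\|\nabla f_i(\theta;z)-\nabla f_i(\theta)\|^2\le\tilde\sigma_G^2,\qquad \mathbb E_z\|\nabla^2f_i(\theta;z)-\nabla^2f_i(\theta)\|^2\le\tilde\sigma_H^2 .$$

We consider inner stepsizes in the range
$$0<\alpha\le\bar\alpha:=\min\Big\{\frac1l,\ \frac{l}{\rho(G+\tilde\sigma_G)}\Big\},\tag{1}$$
which every vanishing schedule eventually enters. Throughout, we write
$$\eta=\alpha^2lG,\qquad \delta^2=\eta^2+\frac{\alpha^2\tilde\sigma_G^2}{D},\qquad \tau=\rho\delta^2,$$
$$\Gamma=\frac{2G(G+\tilde\sigma_G)}{l},\qquad R=\frac{4\Delta+6\Gamma}{\nu},\qquad K=\frac{2\rho R}{l}.$$
Since $\nu\le G$ and $l^2\le 2\rho G$, we have $K\ge12$.

## 3 PROPOSED SCHEDULE

### 3.1 MAIN CHALLENGES

- **No surrogate objective is accurate enough.** For one smooth noiseless task, the Jacobian $J_V$ of $V$ satisfies
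$$J_V-J_V^\top=\alpha^2\big[\nabla^3f[\nabla f],\,\nabla^2f\big]+\mathcal O(\alpha^3).$$
 The commutator is nonzero at the origin if $f$ locally equals the convex function $x_1+x_1^2+x_2^2/2+\varepsilon x_1^2x_2$ with $\varepsilon\neq0$. By Green's theorem, $V$ then has circulation of order $\alpha^2$ around a small fixed circle. Its uniform distance from every gradient field is thus $\Omega(\alpha^2)$.

- **Convex tasks do not make $V$ monotone.** Monotonicity holds only up to an additive error (Lemma 1), so the guarantees for monotone equations do not apply.

### 3.2 ALGORITHM DEVELOPMENT

We keep the update and the outer parameters of [PPA, Algorithm 2] and change only $\alpha$. Let $J$ be the number of tasks per iteration, $D^{qry}$ the query size, and $B=D^{qry}J$.

**Algorithm 1: TFFOMAML with inner stepsize $\alpha$**

Given $T\ge B^2$, set $\beta=BT^{-3/4}$ and $\gamma=BT^{-1/2}$. For $t=0,\dots,T-1$:

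1. Sample $J$ tasks uniformly, with fresh independent support and query sets.
2. Compute $\hat V_t=\frac1J\sum_j\nabla f_j\big(\theta_t-\alpha\nabla f_j(\theta_t;\mathcal D_j^{spt});\mathcal D_j^{qry}\big)$.
3. Set $g_0=\hat V_0$, and $g_t=(1-\gamma)g_{t-1}+\gamma\hat V_t$ for $t\ge1$.
4. Set $\theta_{t+1}=\theta_t-\beta g_t/\|g_t\|$, with the convention $0/0=0$.

The proposed inner stepsize is
$$\alpha_T^\star=\min\{T^{-1/16},\ \sqrt D\,T^{-1/8}\}.$$

## 4 THEORETICAL RESULTS AND COMPARISONS WITH PRIOR WORKS

### 4.1 INHERENT STRUCTURE OF THE FIRST-ORDER UPDATE

Both lemmas hold under Assumptions 1–3 and (1). Write $\phi_i(\theta)=\theta-\alpha\nabla f_i(\theta)$ and $v_i(\theta)=\nabla f_i(\phi_i(\theta))$.

**Lemma 1** (Approximate Cocoercivity). *We have $\|V-V^0\|\le\tau/2$ everywhere, and each of the two fields has a zero. Fix a zero $\theta^*$ of $V^0$. Then $\|\theta^*-\theta_0\|\le R/4$. Let*
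$$S(\theta)^2=\mathbb E_i\|v_i(\theta)-v_i(\theta^*)\|^2,$$
*and let $h$ be the Huber function with $h(\theta^*)=0$ and $\nabla h(\theta)=\min\{1,R/\|\theta-\theta^*\|\}(\theta-\theta^*)$. Then, everywhere,*
$$\langle\nabla h,V\rangle\ge\frac{S^2}{4l}-5l\delta^2.\tag{2}$$

**Lemma 2** (Lyapunov Function). *There is a function $\Phi\ge0$ with $26l$-Lipschitz gradient and $\Phi(\theta_0)\le lR^2$ such that*
$$\|\nabla\Phi\|\le K\max\{\|V\|,20\tau\}\quad\text{everywhere},$$
$$\langle\nabla\Phi,V\rangle\ge\tfrac14\|V\|^2\quad\text{wherever }\|V\|\ge20\tau .$$

**Remark 1** (Origin of the fourth power). The function $\Phi$ has two parts. The first is a Bregman divergence whose gradient differs from $V^0$ by $\mathcal O(\alpha^2S)$. The second is $h$ with a weight of order $\alpha^4$, and by (2) it absorbs that error. Without support noise, the remaining error in $\langle\nabla\Phi,V\rangle$ has order $\alpha^4\delta^2\asymp\alpha^8$. This is compared with $\|V\|^2$.

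### 4.2 THEORETICAL RESULTS

**Theorem 1** (Tuning-Free Upper Bound). *Under Assumptions 1–3 and (1), Algorithm 1 satisfies*
$$\mathbb E\min_{t<T}\|V(\theta_t)\|\le20\tau+\frac{\mathcal C_1}{T^{1/4}},\qquad \frac1T\sum_{t<T}\mathbb E\|V(\theta_t)\|\le82K\tau+\frac{\mathcal C_1}{T^{1/4}},$$
*where $\mathcal C_1=4lR^2/B+8K\big(2\sqrt B(G+\tilde\sigma_G)+l+\tilde\sigma_H\big)+52l$.*

For the lower bound, a *query* at $\theta$ returns the value and all derivatives at $\theta$ of every sample loss of every task. The algorithm may be adaptive and randomized. It knows all parameters and sampling probabilities, and its output counts as a query.

**Theorem 2** (Matching Lower Bound). *There are absolute constants $c,C>0$ with the following property. Let $d\ge C$, $D\ge1$, $\tilde\sigma_G\ge0$, and $l,\rho,G>0$ with $l^2\le2\rho G$, and let $\alpha$ satisfy (1). For every algorithm making at most $e^{cd}$ queries, there is an instance with two $C^\infty$ convex tasks on $\mathbb R^d$ such that:*

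- *Assumptions 1–3 hold with $\theta_0=0$, $\tilde\sigma_H=\rho\tilde\sigma_G/l$, $\Delta=Cl^3/\rho^2$ and $\nu=cl^2/\rho$;*
- *with probability at least $1-e^{-cd}$, every queried point has $\|V(\theta)\|\ge c\tau$.*

**Corollary 1** (Optimal Inner Schedule). *Fix $B$ and the problem parameters. The support size $D$ may depend on $T$.*

1. *Under Assumptions 1–3, Algorithm 1 with $\alpha=\alpha_T^\star$ satisfies $\frac1T\sum_{t<T}\mathbb E\|V(\theta_t)\|=\mathcal O(T^{-1/4})$, uniformly in $d$ and $D$.*
2. *Take parameters as in Theorem 2, with $\tilde\sigma_G>0$. Suppose $\alpha_T\to0$ and $\alpha_T/\alpha_T^\star\to\infty$. Then no algorithm with polynomially many queries in $T$ has worst-case expected residual $\mathcal O(T^{-1/4})$. This holds even for its best query, and already in dimension $\mathcal O(\log T)$.*

### 4.3 COMPARISONS WITH PRIOR WORK

The table lists the residual floor implied by each analysis, and the largest inner stepsize for which that floor is $\mathcal O(T^{-1/4})$.

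| Analysis | Tasks | Support gradients | Floor | Largest $\alpha$ |
|---|---|---|---|---|
| [PPA] | nonconvex | sampled | $\alpha$ | $T^{-1/4}$ |
| Mishchenko et al. (2023) | nonconvex or strongly convex | exact | $\alpha^2$ | $T^{-1/8}$ |
| Theorems 1–2 | convex | exact | $\Theta(\alpha^4)$ | $T^{-1/16}$ |
| Theorems 1–2 | convex | sampled | $\Theta(\alpha^4+\alpha^2/D)$ | $\alpha_T^\star$ |

**Remark 2** (What the guarantee measures). Our bounds concern $V$. They do not assert $\|\nabla F\|=\mathcal O(\alpha^4)$, because the zeros of $V$ and $\nabla F$ differ even for quadratics (Fallah et al., 2020). They say that the equation of FOMAML is solved to an accuracy much finer than the effect of adaptation. With exact support gradients and $\alpha=T^{-1/16}$, contributions to $V$ of orders $\alpha$, $\alpha^2$ and $\alpha^3$ all exceed the error bound.

**Remark 3** (Useful support size). The two terms of $\tau$ balance at $D=\tilde\sigma_G^2/(\alpha lG)^2$. Below that size, no choice of momentum or outer optimizer removes the term $\rho\alpha^2\tilde\sigma_G^2/D$ at subexponential cost. Above it, further support samples change the floor by at most a constant factor.

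## 5 CONCLUSIONS

For convex tasks, the residual of FOMAML has a computational threshold at $\rho\alpha^2(\alpha^2l^2G^2+\tilde\sigma_G^2/D)$, and normalized momentum reaches it without problem parameters. The inner stepsize can therefore be raised from $T^{-1/4}$ to $T^{-1/8}$ at fixed support size, and to $T^{-1/16}$ once $D\ge T^{1/8}$.

These are worst-case theoretical results for one inner step, and the hard instance depends on $\alpha$. Convexity is imposed on the task losses. We do not determine whether convexity of every sample loss would lower the noise term.

## A RELATED WORKS

**First-order meta-learning.** The closest upper bounds are those of Mishchenko et al. (2023). They observe that $\nabla f_i(\phi)$ is the gradient of the Moreau envelope at the virtual point $\phi+\alpha\nabla f_i(\phi)$. We use that point in Lemma 1, and our function $W$ below is a Bregman divergence of the envelopes between such points. Their theorems measure convergence for the envelope objective and have floors of order $\alpha^2$ in norm. Charles and Rush (2022) show that related local updates need not be gradient fields and can cycle. The $1/D$ Taylor bound on sampling bias is standard; see He and Kasiviswanathan (2023).

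**Normalized momentum.** Lemma 3 is the tracking argument of Cutkosky and Mehta (2020), also used in [PPA]. It does not require the tracked field to be a gradient.

**Fixed-point lower bounds.** Hiding a zero at the end of a long path is due to Hirsch et al. (1989). Euclidean versions appear in Rubinstein (2016) and Attias et al. (2025). Lemma 4 is a smooth version of that construction, analyzed with random hidden directions as in Carmon et al. (2020). We prove it because we need dimension-free bounds on three derivatives. Related hardness results hold for min-max problems (Bernasconi et al., 2026) and performative prediction (Anagnostides et al., 2026). The new step in our lower bound is Lemma 5, which realizes the hard field with convex tasks at the optimal amplitude $\tau$.

## B THEORETICAL ANALYSIS

### B.1 INTERMEDIATE RESULTS

*Proof of Lemma 1.* Put
$$\xi=\nabla f_i(\theta;\mathcal D^{spt})-\nabla f_i(\theta),\qquad \tilde\phi=\phi_i-\alpha\xi,\qquad \tilde v=\nabla f_i(\tilde\phi).$$
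Given $i$, the vector $\xi$ has mean zero and $\mathbb E\|\xi\|^2\le\tilde\sigma_G^2/D$. Taylor's formula gives
$$\|\tilde v-v_i+\alpha\nabla^2f_i(\phi_i)\xi\|\le\rho\alpha^2\|\xi\|^2/2 .$$
Taking expectations yields $\|V-V^0\|\le\tau/2$.

**Existence of zeros.** For any $w$, convexity and the gradient bound give
$$\langle\tilde v,\theta-w\rangle\ge f_i(\tilde\phi)-f_i(w)-G\|\theta-\tilde\phi\|\ge f_i(\theta)-f_i(w)-2G\|\theta-\tilde\phi\|.$$
Since $\mathbb E\|\theta-\tilde\phi\|\le(G+\tilde\sigma_G)/l$, we obtain
$$\langle V(\theta),\theta-w\rangle\ge f(\theta)-f(w)-\Gamma.\tag{3}$$
The same inequality holds for $V^0$. By Assumption 1, both fields point outward on large spheres about $\theta_0$.

Both fields are also continuous. Indeed, $\|I-\alpha\nabla^2f_i\|\le1$, so Assumption 3 shows that they are Lipschitz with constant
$$l(1+\alpha\tilde\sigma_H)\le L_V:=l+\tilde\sigma_H.$$
Brouwer's theorem gives a zero of each.

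Apply (3) to $V^0$ at $\theta^*$ with $w=\theta_0$. This gives $f(\theta^*)\le f(\theta_0)+\Gamma$. Hence $\nu\|\theta^*-\theta_0\|\le\Delta+\Gamma\le\nu R/4$.

**Far from $\theta^*$.** Let $r=\|\theta-\theta^*\|\ge R$. By (3), Assumption 1 and the last two bounds,
$$\langle V,\theta-\theta^*\rangle\ge\nu r-2\Delta-3\Gamma\ge\nu r/2 .$$
Thus $\langle\nabla h,V\rangle\ge\nu R/2\ge6G^2/l$. Since $S\le2G$, this implies (2).

**Near $\theta^*$.** Let $r\le R$, and let stars denote values at $\theta^*$. Define
$$\tilde q=\tilde\phi+\alpha\tilde v-\theta=\alpha\big(\tilde v-\nabla f_i(\theta)-\xi\big),\qquad q^*=\phi_i^*+\alpha v_i^*-\theta^*.$$
Smoothness and $\alpha l\le1$ give $\|\tilde q\|\le\eta+2\alpha\|\xi\|$ and $\|q^*\|\le\eta$. Moreover,
$$\theta-\theta^*=(\tilde\phi-\phi_i^*)+\alpha(\tilde v-v_i^*)-(\tilde q-q^*).$$
The gradient of an $l$-smooth convex function is cocoercive, so $\langle\tilde v-v_i^*,\tilde\phi-\phi_i^*\rangle\ge\|\tilde v-v_i^*\|^2/l$. Therefore
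$$\begin{aligned}\langle\tilde v-v_i^*,\theta-\theta^*\rangle&\ge\frac{\|\tilde v-v_i^*\|^2}{l}-2\|\tilde v-v_i^*\|(\eta+\alpha\|\xi\|)\\&\ge\frac{\|\tilde v-v_i^*\|^2}{2l}-2l(\eta+\alpha\|\xi\|)^2\\&\ge\frac{\|v_i-v_i^*\|^2}{4l}-5l(\eta^2+\alpha^2\|\xi\|^2).\end{aligned}$$
The last step uses $\|\tilde v-v_i^*\|^2\ge\frac12\|v_i-v_i^*\|^2-l^2\alpha^2\|\xi\|^2$. Taking expectations and using $\mathbb E_iv_i^*=0$ proves (2). $\square$

*Proof of Lemma 2.* Set $\kappa=3\alpha^2\rho G=3\rho\eta/l$ and $\lambda=2\kappa^2l$. Define
$$W(\theta)=\mathbb E_i\Big[f_i(\phi_i)-f_i(\phi_i^*)-\langle v_i^*,\phi_i-\phi_i^*\rangle+\frac\alpha2\|v_i-v_i^*\|^2\Big],\qquad\Phi=W+\lambda h .$$
By convexity, $\Phi\ge0=\Phi(\theta^*)$. The chain rule gives
$$\nabla W=\mathbb E_i\big[(I-\alpha\nabla^2f_i(\theta))(I+\alpha\nabla^2f_i(\phi_i))(v_i-v_i^*)\big].\tag{4}$$

**Smoothness.** The three factors in (4) have norms at most $1$, $2$ and $2G$. Their Lipschitz constants are at most $\alpha\rho$, $\alpha\rho$ and $l$. So $\nabla W$ has Lipschitz constant $6\alpha\rho G+2l\le8l$.

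By (1), $\kappa\le3$ and $\lambda\le18l$. Since $\nabla h$ is $1$-Lipschitz, $\nabla\Phi$ is $26l$-Lipschitz. It follows that $\Phi(\theta_0)\le13l(R/4)^2\le lR^2$.

**Descent.** The matrix product in (4) equals
$$I+\alpha\big(\nabla^2f_i(\phi_i)-\nabla^2f_i(\theta)\big)-\alpha^2\nabla^2f_i(\theta)\nabla^2f_i(\phi_i).$$
It differs from $I$ by at most $\alpha^2(\rho G+l^2)\le\kappa$. Since $\mathbb E_i(v_i-v_i^*)=V^0$,
$$\|\nabla W-V\|\le\kappa S+\tau/2.\tag{5}$$
Also $\kappa l\delta\le3\tau$, so multiplying (2) by $\lambda$ gives
$$\lambda\langle\nabla h,V\rangle\ge\tfrac12\kappa^2S^2-90\tau^2.\tag{6}$$
Combining (5) and (6),
$$\begin{aligned}\langle\nabla\Phi,V\rangle&\ge\|V\|^2-\kappa S\|V\|+\tfrac12\kappa^2S^2-\tfrac\tau2\|V\|-90\tau^2\\&\ge\tfrac12\|V\|^2-\tfrac\tau2\|V\|-90\tau^2 .\end{aligned}$$
If $\|V\|\ge20\tau$, this is at least $(\frac12-\frac1{40}-\frac9{40})\|V\|^2=\frac14\|V\|^2$.

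**Gradient bound.** Let $m=\max\{\|V\|,20\tau\}$. Then $\lambda R=9K\rho\eta^2\le0.45Km$. By (6) and $\|\nabla h\|\le R$,
$$\kappa^2S^2\le2\lambda R\|V\|+180\tau^2\le(0.9K+0.45)m^2.$$
Using (5) and $K\ge12$, we conclude that
$$\|\nabla\Phi\|\le\big(1.025+\sqrt{0.9K+0.45}+0.45K\big)m\le Km.\qquad\square$$

### B.2 CONVERGENCE OF NORMALIZED MOMENTUM

**Lemma 3** (Momentum Error). *Let $e_t=g_t-V(\theta_t)$ and $s=G+\tilde\sigma_G$. Then*
$$\frac1T\sum_{t<T}\mathbb E\|e_t\|\le\big(2s\sqrt B+L_V\big)T^{-1/4}.$$

*Proof.* The variables $\epsilon_t=\hat V_t-V(\theta_t)$ are martingale differences with second moments at most $s^2$. We have $e_0=\epsilon_0$ and
$$e_t=(1-\gamma)e_{t-1}+(1-\gamma)\big(V(\theta_{t-1})-V(\theta_t)\big)+\gamma\epsilon_t .$$
Unroll this recursion. Using $\|\theta_t-\theta_{t-1}\|\le\beta$ and orthogonality of the $\epsilon_t$, we get
$$\mathbb E\|e_t\|\le(1-\gamma)^ts+L_V\beta/\gamma+s\sqrt\gamma .$$
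The average over $t$ is at most $s/(\gamma T)+L_V\beta/\gamma+s\sqrt\gamma$. Substituting $\beta$ and $\gamma$ finishes the proof. $\square$

*Proof of Theorem 1.* Write $V_t=V(\theta_t)$. Suppose first that $\|V_t\|\ge20\tau$. Then
$$\Big\|\frac{g_t}{\|g_t\|}-\frac{V_t}{\|V_t\|}\Big\|\le\frac{2\|e_t\|}{\|V_t\|},$$
including when $g_t=0$. Lemma 2 gives
$$\Phi(\theta_{t+1})\le\Phi(\theta_t)-\frac\beta4\|V_t\|+2K\beta\|e_t\|+13l\beta^2.\tag{7}$$
On each sample path, either some $\|V_t\|$ is below $20\tau$, or (7) holds for all $t<T$ and can be summed. In both cases,
$$\min_{t<T}\|V_t\|\le20\tau+\frac{4lR^2}{\beta T}+\frac{8K}{T}\sum_{t<T}\|e_t\|+52l\beta .$$
Lemma 3 and $\beta\le T^{-1/4}$ prove the first claim.

If $\|V_t\|<20\tau$, then $\|\nabla\Phi(\theta_t)\|\le20K\tau$. So (7) holds for every $t$ once $(20K+5)\beta\tau$ is added to its right side. Summing and using $80K+20\le82K$ proves the second claim. $\square$

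### B.3 A SMOOTH FIELD WITH A HIDDEN ZERO

In this subsection and the next, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

**Lemma 4** (Hidden Zero). *For $n\ge C$ there is a family of $C^\infty$ fields $u:\mathbb R^n\to\mathbb R^n$ with the following properties. Each field satisfies $u(x)=x$ for $\|x\|\ge1$, and its derivatives of orders one to three are bounded by $C$. For every randomized algorithm that queries the value and all derivatives at no more than $e^{cn}$ points, some member of the family has $\|u\|\ge c$ at all queried points with probability at least $1-e^{-cn}$.*

*Proof.* It suffices to obtain $u(x)=x$ outside a ball of absolute radius $R_0$, and then pass to $u(R_0x)/R_0$.

**Step 1: a model curve.** Let $b(s)=\exp(-1/(s(3-s)))$ on $(0,3)$, and $b=0$ elsewhere. Fix a smooth $b_0$ with $b_0(t)=t$ for $t\le3$ and $b_0(t)=0$ for $t\ge4$. For $t\ge-2$, put
$$a(t)=\big(b_0(t),b(t-1),b(t-2),\dots\big)\in\ell^2 .$$
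At each $t$, the curve and its derivatives are supported on a common set of at most four coordinates. We claim that, for some $c_0>0$,
$$\|a(t)-a(t')\|\ge c_0\min\{|t-t'|,1\},\tag{8}$$
$$\|(1-k)a(t)+ka'(t)\|\ge c_0\qquad(t\ge1,\ 0\le k\le1).\tag{9}$$

For $t\le3$, the zeroth coordinate is $t$. This gives injectivity and $a'\ne0$ on that range, and it gives (9) on $[1,3]$.

For $t\ge3$, two consecutive coordinates $b(t-j)$ and $b(t-j-1)$ are positive. Because $\log b$ is strictly concave, their ratio has strictly negative derivative wherever both are positive. Hence $a(t)$ and $a'(t)$ are linearly independent, and no other parameter has the value $a(t)$. So $a$ is an injective immersion.

For $t\ge4$, the vector $a(t+1)$ is a coordinate shift of $a(t)$. Compactness therefore gives (9), and it gives (8) for $|t-t'|\le5$. If $t'>t+5$, some coordinate is at least $b(1)=e^{-1/2}$ at $t'$ and is zero at $t$. This completes (8).

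**Step 2: the field.** Call unit vectors $w_0,\dots,w_N\in\mathbb R^n$, with $N\ge5$, *admissible* if $|\langle w_i,w_j\rangle|\le1/100$ for $i\ne j$. For such vectors, put
$$\pi(t)=\sum_ja_j(t)w_j,\qquad -2\le t\le N+1 .$$
Any eight of the vectors have a Gram matrix within $0.07$ of the identity. So (8) and (9) hold for $\pi$ with $c_1=c_0/2$. In particular $\|\pi'\|\ge c_1$. Also, $\pi$ and its first four derivatives are bounded by $C$.

Fix a small absolute constant $r\le\min\{1/50,c_1/12\}$. Let $U$ be the set of points
$$x=\pi(t)+\zeta,\qquad -2<t<N+1,\quad \zeta\perp\pi'(t),\quad\|\zeta\|<3r .$$
By (8), two such parameters for the same $x$ differ by $O(r)$. Between them,
$$\partial_t\langle x-\pi(t),\pi'(t)\rangle=-\|\pi'(t)\|^2+O(r)\le-c_1^2/2 .$$
So the representation is unique. By the implicit function theorem, $U$ is open and $t(x)$ and $\zeta(x)$ are smooth. Differentiating $\langle x-\pi(t),\pi'(t)\rangle=0$ three times bounds their first three derivatives by absolute constants.

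Choose smooth functions with uniformly bounded derivatives as follows.

- $k_1(t)\in[0,1]$ equals $1$ on $[-1/2,N-1]$ and $0$ outside $(-1,N)$. Its left transition does not depend on $N$.
- $k_2(\zeta)\in[0,1]$ is radial. It equals $1$ for $\|\zeta\|\le r$ and $0$ for $\|\zeta\|\ge2r$.
- $k_3(\zeta)\in[-1,1]$ is radial. It equals $-1$ for $\|\zeta\|\le r/2$ and $1$ for $\|\zeta\|\ge r$.

With $k=k_1k_2$, define $u_N(x)=x$ outside $U$, and on $U$ define
$$u_N(x)=\zeta+(1-k)\pi(t)+k\,k_3\,\pi'(t).$$
The difference $u_N(x)-x=k(k_3\pi'-\pi)$ has compact support in $U$. Hence $u_N$ is smooth, has the required derivative bounds, and is the identity outside a ball of absolute radius.

**Step 3: small values occur only at the end of the curve.** We show that $\|u_N(x)\|\ge r/2$ unless $x\in U$ and $t(x)>N-1$. Note that $\pi(t)=tw_0$ for $t\le1$.

- If $x\notin U$, then $\|x\|\ge3r$, because $U$ contains the open ball of radius $3r$.
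- If $t\le1$, then $u_N=\zeta+((1-k)t+kk_3)w_0$ is an orthogonal sum. Either $\|\zeta\|\ge r/2$, or the coefficient of $w_0$ equals $(1-k_1)t-k_1\le-1/2$.
- If $1\le t\le N-1$ and $\|\zeta\|\le r$, then $u_N=\zeta+k_3\pi'$ is an orthogonal sum. Its norm is at least $\min\{r/2,c_1\}$.
- If $1\le t\le N-1$ and $\|\zeta\|\ge r$, then $k_3=1$. By (9), $\|u_N\|\ge c_1-3r$.

**Step 4: locality.** Let $5\le M\le N$, and build $u_M$ from $w_0,\dots,w_M$. Suppose that
$$\langle x,w_j\rangle\le\|x\|/10\qquad\text{for all }M-2\le j\le N.\tag{10}$$
We claim that $u_M=u_N$ near $x$ and that $\|u_N(x)\|\ge r/2$.

Both statements hold if $x$ is at distance more than $3r$ from $\pi([M-1,N+1])$. Otherwise $\|x-\pi(t)\|\le3r$ for some $t\ge M-1\ge4$. Choose $j$ with $t-j\in[1,2)$. Then $M-2\le j\le N$, $\|x\|\le4$, and
$$\langle x,w_j\rangle\ge e^{-1/2}-0.02-3r\ge1/2 .$$
This contradicts (10).

**Step 5: random directions.** Suppose the algorithm makes $q$ queries. Take $N=5q$ and draw the $w_j$ independently and uniformly from the unit sphere. Consider a simulated run in which query $m$ is answered using $u_{5m}$. If the vectors needed for this are not admissible, answer using the identity field.

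The $m$th simulated query is independent of the $w_j$ with $j\ge5m-2$. For fixed $x$, the spherical cap bound gives $\Pr(\langle x,w_j\rangle>s\|x\|)\le e^{-ns^2/2}$. A union bound shows that, except with probability $Cq^2e^{-n/20000}$, the sequence is admissible and each query $m$ satisfies (10) with $M=5m$.

On that event, Step 4 and induction show that the simulated run equals the true run on $u_N$, and all its queries have $\|u_N\|\ge r/2$. Take $q\le e^{cn}$ with $c$ small. Conditioning on admissibility and averaging yields a fixed sequence with the stated property. $\square$

### B.4 REALIZATION BY TWO CONVEX TASKS

We first work in units where $l$ and $\rho$ are absolute constants.

**Lemma 5** (Convex Realization). *There are absolute constants $\alpha_0,c>0$ and $C_*\ge1$ with the following property. Let $u$ be a field from Lemma 4, and let $c_u\le1$ be the lower bound on $\|u\|$ stated there. Let $G\ge1/2$, $\sigma\ge0$ and $\alpha(G+\sigma)\le\alpha_0$, and put*
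$$\omega=\alpha^2(\alpha^2G^2+\sigma^2/D).$$
*For $d\in\{2n+2,2n+3\}$, there are two smooth convex tasks in variables $\theta=(x,Y)\in\mathbb R^n\times\mathbb R^{d-n}$ such that:*

1. *Their derivatives of orders one, two and three are bounded by $C_*G$, $C_*$ and $C_*$. Their gradient and Hessian noise is bounded by $C_*\sigma$. Their average satisfies $f(\theta)\ge f(0)-C_*+c\|\theta\|$.*
2. *A query at $(x,Y)$ can be answered with one query to $u$ at $x$.*
3. *$\|V(x,Y)\|\ge c\,\omega$ whenever $\|u(x)\|\ge c_u$.*

*Proof.* **Step 1: construction.** Write $Y=(s,y_0,y)\in\mathbb R\times\mathbb R\times\mathbb R^n$, with one extra coordinate if $d$ is odd. Let $\mathbf e$ be the unit vector of the coordinate $s$. Put $w(x)=(0,1,u(x))$, padded by zero if needed, so that $w(x)\perp\mathbf e$.

Let $P(x)=p_1(\|x\|)$ and $Q(Y)=p_2(\|Y\|)$, where $p_j(0)=p_j'(0)=0$ and $p_j''$ is smooth with values in $[0,1]$. We take $p_1''$ supported in $[1,4]$ and equal to $1$ on $[3/2,3]$. We take $p_2''$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Both functions are convex and grow linearly, and they have the following properties.

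- $P=0$ for $\|x\|\le1$, and $\|\nabla P\|\ge1/2$ for $\|x\|\ge2$.
- $\nabla^2P\succeq I/4$ for $2\le\|x\|\le3$.
- $Q=\|Y\|^2/2$ for $\|Y\|\le2$, and $\|\nabla Q\|\ge1$ for $\|Y\|\ge1$.

Let $\chi(x)$ and $\psi(Y)$ be smooth radial cutoffs with values in $[0,1]$. They equal $1$ on the balls of radii $2$ and $1$ respectively, and vanish outside the balls of radii $3$ and $2$. The derivatives of orders one to three of $P,Q,\chi,\psi$ have dimension-free bounds.

We will fix absolute constants $\Lambda\ge1$, then $\varepsilon\le1/\Lambda$, then $\alpha_0$. Define
$$m(x,Y)=\varepsilon y_0\langle y,x\rangle+\varepsilon^2s\langle Y,w(x)\rangle+\tfrac12\Lambda\varepsilon^2\|x\|^2\|Y\|^2,$$
$$H(x,Y)=P(x)+Q(Y)+\chi(x)\psi(Y)^2m(x,Y).$$
For a uniform sign $z$, the sample losses of the two tasks are
$$f_+(x,Y;z)=H(x,Y+\alpha G\mathbf e)+(1-\alpha)Gs+z\sigma\varepsilon^2\chi(x)\psi(Y)\langle Y,w(x)\rangle,$$
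$$f_-(x,Y;z)=f_+(x,-Y;z).$$
The perturbation $\chi\psi^2m$ has $C^3$ norm $O(\varepsilon)$, with a constant independent of $\Lambda$ because $\Lambda\varepsilon\le1$. The linear terms cancel in the average of the two tasks. Properties 1 and 2 follow.

**Step 2: convexity.** It suffices to show that $H$ is convex. Only the region $\|x\|\le3$, $\|Y\|\le2$ needs checking. On its part with $\|x\|\ge2$, we have $\nabla^2H\succeq(1/4-O(\varepsilon))I$.

On the part with $\|x\|\le2$ we have $\chi=1$. There $\|\nabla_xm\|=O(\varepsilon\|Y\|^2)$ and $\|\nabla^2_{xY}m\|=O(\varepsilon\|Y\|)$. Hence, for small $\varepsilon$ and a constant $C_1\ge1$ independent of $\Lambda$,
$$\nabla^2_{YY}H\succeq\tfrac12I,\qquad\|\nabla^2_{xY}H\|\le C_1\varepsilon\psi\|Y\|,\qquad\nabla^2_{xx}H\succeq(\Lambda-C_1)\varepsilon^2\psi^2\|Y\|^2I .$$
The last bound uses that the first term of $m$ is linear in $x$. With $\Lambda=C_1+2C_1^2$, the Schur complement is positive semidefinite. So $H$ is convex.

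**Step 3: the update on the slice $Y=0$.** Let $\|x\|\le2$. Let $\bar z$ be the mean of the $D$ support signs, so that $|\bar z|\le1$, $\mathbb E\bar z=0$ and $\mathbb E\bar z^2=1/D$. The support gradient of $f_+$ at $(x,0)$ has components
$$\nabla_x=\nabla P(x)+\Lambda\varepsilon^2\alpha^2G^2x,$$
$$\nabla_Y=G\mathbf e+\varepsilon^2\big[(\alpha G+\sigma\bar z)w(x)+\Lambda\alpha G\|x\|^2\mathbf e\big].$$
The term $G\mathbf e$ makes the inner step cancel the shift $\alpha G\mathbf e$. After adaptation, $H$ is therefore evaluated at $(x',Z)$, where
$$x'=\vartheta x,\qquad Z=-\alpha\varepsilon^2\big[(\alpha G+\sigma\bar z)w(x)+\Lambda\alpha G\|x\|^2\mathbf e\big].$$
For small $\alpha_0$, the scalar $\vartheta=\vartheta(x)$ lies in $[1/2,1]$, and $\|Z\|\le1$. So both cutoffs equal $1$ at this point. The $x$-gradient of $f_+$ there is
$$\nabla P(x')+\varepsilon Z_{y_0}Z_y+O(\varepsilon^2\|Z\|^2).$$
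Now $Z_{y_0}Z_y=\varepsilon^4\alpha^2(\alpha G+\sigma\bar z)^2u(x)$ has mean $\varepsilon^4\omega\,u(x)$, and $\mathbb E\|Z\|^2=O(\varepsilon^4\omega)$.

By reflection, the task $f_-$ contributes the same $x$-component and the opposite $Y$-component. Thus
$$V(x,0)=\Big(\nabla P(\vartheta x)+\varepsilon^5\omega\,\big(u(x)+O(\varepsilon)\big),\ 0\Big).\tag{11}$$
If $\|x\|\le1$, then $\nabla P(\vartheta x)=0$. If $1\le\|x\|\le2$, then $u(x)=x$ and $\nabla P(\vartheta x)$ is a nonnegative multiple of $x$. In both cases, for small $\varepsilon$,
$$\|V(x,0)\|\ge\tfrac12c_u\varepsilon^5\omega\qquad\text{whenever }\|u(x)\|\ge c_u.\tag{12}$$

**Step 4: the update elsewhere.** At every point, the inner step and the shift together move the argument of $H$ by $O(\alpha_0)$. The linear terms of the two tasks cancel. Hence, uniformly,
$$V(x,Y)=(\nabla P(x),\nabla Q(Y))+O(\varepsilon+\alpha_0).$$
So if $\|x\|\ge2$ or $\|Y\|\ge1$, then $\|V\|\ge1/4\ge\omega/4$.

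It remains to treat $\|x\|\le2$ and $\|Y\|\le1$. With $\tilde\phi$ the adapted point, the Jacobian of $V$ is
$$\mathbb E\big[\nabla^2f_\pm(\tilde\phi)\big(I-\alpha\nabla^2f_\pm(\theta;\mathcal D^{spt})\big)\big].$$
Its norm is at most $C$, and its $YY$ block is $I+O(\varepsilon+\alpha_0)$. Since the $Y$-component of $V(x,0)$ vanishes, $\|V(x,Y)\|\ge\|Y\|/2$. Consequently,
$$\|V(x,0)\|\le\|V(x,Y)\|+C\|Y\|\le(1+2C)\|V(x,Y)\|.$$
Together with (12), this proves property 3. $\square$

*Proof of Theorem 2.* Let $n=\lfloor(d-2)/2\rfloor$, and enlarge $C_*$ so that $C_*\ge1/\alpha_0$. Apply Lemma 5 with the parameters
$$\hat\alpha=\frac{\alpha l}{C_*},\qquad\hat G=\frac{\rho G}{l^2}\ge\frac12,\qquad\hat\sigma=\frac{\rho\tilde\sigma_G}{l^2}.$$
Condition (1) gives $\hat\alpha(\hat G+\hat\sigma)\le1/C_*\le\alpha_0$. Let $\hat f_\pm$, $\hat V$ and $\hat\omega$ denote the resulting objects, and set
$$f_\pm(\theta;z)=\frac{l^3}{C_*\rho^2}\,\hat f_\pm(\rho\theta/l;z).$$
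Derivatives of orders one, two and three are multiplied by $l^2/(C_*\rho)$, $l/C_*$ and $\rho/C_*$. Property 1 therefore gives Assumptions 1–3 with the stated parameters. Moreover,
$$V(\theta)=\frac{l^2}{C_*\rho}\hat V(\rho\theta/l),\qquad\frac{l^2}{C_*\rho}\,\hat\omega\ge\frac{\tau}{C_*^5}.$$
By property 2, an algorithm for these tasks yields an algorithm for $u$ with the same number of queries. Lemma 4 and property 3 complete the proof. $\square$

### B.5 THE OPTIMAL SCHEDULE

*Proof of Corollary 1.* For $\alpha=\alpha_T^\star$ we have $\tau\le\rho(l^2G^2+\tilde\sigma_G^2)T^{-1/4}$. If $\alpha_T^\star\le\bar\alpha$, Theorem 1 gives part 1. Otherwise $T^{-1/16}>\bar\alpha$, and then $\|V\|\le G\le G\bar\alpha^{-4}T^{-1/4}$ everywhere.

For part 2, put $M_T=\alpha_T/\alpha_T^\star$. Depending on which term attains the minimum in $\alpha_T^\star$, either $\alpha_T^4=M_T^4T^{-1/4}$ or $\alpha_T^2/D=M_T^2T^{-1/4}$. Hence $T^{1/4}\tau\to\infty$. Condition (1) holds for large $T$. For a budget of $T^k$ queries, apply Theorem 2 with $d=\lceil(k/c)\log T\rceil$. The expected residual of the best query is then at least $c\tau/2$ for large $T$, which is not $\mathcal O(T^{-1/4})$. $\square$
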